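# How Many Ways to Preprocess? Keeping Information Fresh with Few Updating Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Internet of Things (IoT) device can deliver a status update in many ways, which differ in preprocessing, processor speed, coding and power. We ask how many of these updating modes it needs in order to minimize the sum of the average age of information (AoI) and the weighted energy consumption. We consider one generate-at-will device that makes independent attempts, one at a time, with instantaneous feedback. Its menu of modes is finite. Each mode has an energy cost and an arbitrary joint distribution of duration and success, with finite second moment. We prove that every menu contains $k$ modes whose optimal cost is within a factor $1+O(\log^2k/k^2)$ of the optimum over the whole menu. The constant is absolute: it depends on neither the number of modes nor their parameters. We also construct menus on which every choice of $k$ modes loses a factor $1+\Omega(1/k^2)$. Hence the worst-case number of modes needed for relative error $\varepsilon$ is of order $\varepsilon^{-1/2}$, up to one logarithmic factor. Finally, the best single mode loses at most the golden ratio. For deterministic durations, its worst-case factor is exactly $1/\theta_0\approx1.432$, where $1-\theta_0=e^{-\theta_0-1/2}$.

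## I. Introduction

Monitoring and control applications act on the latest update they have received. The time since that update was generated is the age of information (AoI) [1], [2]. A device with a processor can shorten a transmission by first compressing the update, but this takes time and energy. Wang *et al.* [3] therefore asked when a device should preprocess. They formulated a semi-Markov decision process (SMDP) in which the device idles, transmits directly, or preprocesses and transmits. Their main theorem states that, once the option with the shorter expected time to a success is optimal, it remains optimal at all larger AoIs.

In practice there are many more than two options. Every combination of compression method, CPU speed profile, code rate, transmit power and retry limit is a different *updating mode*. Each supported mode has to be implemented, calibrated and signaled. This leads to two questions. How much is gained by adapting the mode to the AoI? And how many modes are needed to collect almost all of this gain?

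Earlier work finds good policies for a given menu. Threshold policies are optimal for two transmission rates [4] and for a pair of heterogeneous channels [5]. Adaptive CPU speed profiles are optimized in [6]. Akar, Cosandal and Ulukus [7] analyze threshold policies for servers with random service times and different costs. In their experiments, adaptation lowers the average AoI by up to 19.9%, while a third server adds relatively little. For systems without feedback, Wegener and Jorswieck [8] give conditions under which one blocklength is optimal. These works do not bound, uniformly over menus, the loss from keeping only $k$ modes.

General results on action quantization [9], [10] replace each action by a nearby one. Their error bounds depend on covering the action space and on continuity constants of the model. A quadratic action-set approximation bound for scalar diffusions appears in [11]. In our problem a mode is a whole probability distribution, so the action space has no fixed dimension. Moreover, one delivery may take arbitrarily many attempts, over which the errors of individual steps accumulate.

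Our contributions, for the single-device model of Section II, are as follows.

- We prove that every finite menu contains $k$ modes that achieve its optimal cost within a factor $1+O(\log^2k/k^2)$, with an absolute constant. We also give a version for several resource budgets.
- We show that the exponent 2 cannot be improved, even when all modes have the same deterministic duration.
- We show that the best single mode is within a factor $(1+\sqrt5)/2$ of optimal. For deterministic durations we find the exact worst-case factor, about $1.432$. It is approached by the preprocess-or-transmit device of [3].

The proof uses three classical ideas: smoothing a solution of a Bellman inequality, as in Krylov's analysis of numerical schemes [12]; restricting value functions to a finite-dimensional space [13]; and Richter's theorem on matching moments [14], [15]. The main new step is a multiscale allocation of the smoothing error. It charges the error a few times per delivery, regardless of the number of attempts, and it works wherever the unknown value function has kinks.

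Section II describes the model. Section III formulates the SMDP and establishes the bound for $k$ modes. Section IV treats a single mode. Section V gives the worst-case examples, and Section VI concludes.

## II. System Model

A device sends updates to one destination in continuous time. It has a finite nonempty *menu* $\mathcal M$. A mode $a\in\mathcal M$ consists of a weighted mean energy consumption $C_a\ge0$ and the joint distribution of a duration $D\ge0$ and a success indicator $I\in\{0,1\}$. We assume that

$$\mathbb E[D]>0,\qquad \mathbb E[D^2]<\infty,\qquad p_a\triangleq\mathbb E[I]>0 .$$

Let $\mu_a=\mathbb E[D]/p_a$. This is the expected time to a success when mode $a$ is repeated.

Let $s_t$ be the AoI at decision epoch $t$, with $s_1=0$. At this epoch the device chooses a waiting time $W_t\ge0$ and a mode $a_t$. It waits, takes a fresh sample, and executes the mode. Given $a_t$, the outcome $(D_t,I_t)$ is independent of the past. The device learns the outcome when the attempt ends. Step $t$ lasts $L_t=W_t+D_t$, and

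$$s_{t+1}=\begin{cases}D_t,&I_t=1,\\ s_t+L_t,&I_t=0.\end{cases}$$

The cost of the step is the area under the AoI curve plus the weighted energy:

$$R_t=s_tL_t+\tfrac12L_t^2+C_{a_t}.$$

In the notation of [3], direct transmission and preprocessing are the two modes

$$(D,p,C)=\big(T_u,\ p_s^{T_u},\ \omega T_uC_u\big),\qquad \big(T_p+T_u',\ p_s^{T_u'},\ \omega(T_pC_p+T_u'C_u)\big). \tag{1}$$

A mode can also be any fixed procedure applied to one sample. Examples are compression with a random running time, retransmission up to a retry limit, and abandonment at a prescribed timeout.

Unlike [3], we do not cap the AoI or restrict waiting to whole minislots. If all durations are whole minislots, rounding the start times up delays each delivery by less than one minislot. It therefore raises the average AoI by at most one minislot.

## III. Near-Optimal Updating with Few Modes

### A. SMDP Formulation

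A policy $\pi$ may be randomized and history dependent, with $\mathbb E[W_t^2]<\infty$ for every $t$. As in [2], [3], its average cost is

$$J(\pi)=\limsup_{T\to\infty}\frac{\mathbb E\sum_{t\le T}R_t}{\mathbb E\sum_{t\le T}L_t}.$$

For nonempty $\mathcal S\subseteq\mathcal M$, let $J^*(\mathcal S)$ be the infimum of $J$ over policies that use only modes in $\mathcal S$. It is finite, and it is at least $\frac12\min_a\mathbb E[D]>0$. We study

$$\rho_k=\sup_{\mathcal M}\ \min_{\mathcal S\subseteq\mathcal M,\ 1\le|\mathcal S|\le k}\frac{J^*(\mathcal S)}{J^*(\mathcal M)} .$$

Let $\rho_k^{\rm det}$ be the same supremum over menus with deterministic durations. Multiplying all times by $\lambda$ and all energies by $\lambda^2$ multiplies $J$ by $\lambda$. We use this freedom to normalize costs.

The successes divide the epochs $1,\dots,T+1$ into *runs*. A run begins at epoch 1 and immediately after each success. Within a run, $s_t$ is non-decreasing. Let $Z$ be the AoI at the last epoch of a run. Then

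$$\sum_{\rm runs}Z^2\le2\sum_{t\le T}R_t. \tag{2}$$

Indeed, suppose that a run starts at AoI $y$. The preceding successful step, if there is one, costs at least $y^2/2$. The failed steps of the run cost at least $(Z^2-y^2)/2$.

For an action $(w,a)$, put $L=w+D$ and define

$$\ell(w,a)=\mathbb E[L],\qquad R(s,w,a)=\mathbb E\big[sL+\tfrac12L^2\big]+C_a .$$

We use this formula for negative $s$ as well. For a number $\theta$ and a function $V$, the Bellman residual is

$$A^V_\theta(s,w,a)=R(s,w,a)-\theta\ell(w,a)+\mathbb E\big[IV(D)+(1-I)V(s+L)\big]-V(s).$$

Throughout, $V'$ is the right derivative, $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. For locally Lipschitz $V$, the waiting period separates from the attempt:

$$A^V_\theta(s,w,a)=\int_s^{s+w}\big(x-\theta+V'(x)\big)\,dx+A^V_\theta(s+w,0,a). \tag{3}$$

### B. Structural Analysis

We first express the average cost through the residual.

**Lemma 1.** *If $V$ is Lipschitz and bounded below on $[0,\infty)$, then every policy satisfies*

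$$J(\pi)=\theta+\limsup_{T\to\infty}\frac{\mathbb E\sum_{t\le T}A^V_\theta(s_t,W_t,a_t)}{\mathbb E\sum_{t\le T}L_t}.$$

*Proof:* The numerator equals $\mathbb E\sum_{t\le T}(R_t-\theta L_t)+\mathbb EV(s_{T+1})-V(0)$, and the denominator tends to infinity. If $J(\pi)<\infty$, then (2) shows that $\mathbb Es_{T+1}$ is at most of the order of the square root of the denominator. If $J(\pi)=\infty$, both sides are infinite because $V$ is bounded below. ∎

The next lemma gives a value function whose slope is controlled by the optimal cost alone.

**Lemma 2.** *Let $\theta=J^*(\mathcal S)$. A stationary deterministic policy with waiting times at most $\theta$ attains this cost. Moreover, there is a concave non-decreasing $U:\mathbb R\to\mathbb R$ with $U(0)=0$ such that, for all $s\in\mathbb R$, $w\ge0$ and $a\in\mathcal S$,*

$$A^U_\theta(s,w,a)\ge0,\qquad U'(s)\le2(\theta+s^-).$$

*Proof:* See Appendix A. ∎

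We also need the fact that successes cannot be both fast and cheap.

**Lemma 3.** *Suppose that $J^*(\{a\})\ge1$. If $\mu_a<1$ and $\beta=1-\mu_a$, then*

$$C_a+\mathbb E\Big[\tfrac12D^2+I\int_0^D(\beta-u)^+du\Big]\ge\tfrac12p_a(1-\mu_a^2). \tag{4}$$

*For any value of $\mu_a$, we have $p_a\le2R(s,w,a)+2\ell(w,a)$ for all $s,w\ge0$.*

*Proof:* See Appendix B. ∎

### C. Mode Selection

The idea is as follows. Since $R$ is affine in $s$, averaging $U$ over a centered shift of size $h$ preserves the Bellman inequality within a run. The averaged function is smooth, so few coefficients describe it. We keep enough modes to reproduce the corresponding statistics of a near-optimal policy.

Smoothing typically lowers $U$ by order $h^2$, but near a kink it lowers $U$ by order $h$. The kinks cannot be located in advance, since $U$ depends on the selected modes. We therefore let the smoothing scale grow along each run, and arrange that changes of scale never concentrate at any one AoI.

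From here on, all constants in $O(\cdot)$ are absolute. Normalize $J^*(\mathcal M)=1$, and let $n\ge2$ be a power of two. Fix a policy and a horizon $T$ such that

$$\mathbb E\sum_{t\le T}L_t\ge n^4,\qquad \Big\langle\sum_{t\le T}R_t\Big\rangle\le1+n^{-2}. \tag{5}$$

Here $\langle X\rangle=\mathbb E[X]/\mathbb E\sum_{t\le T}L_t$ is called the *rate* of $X$. Lemma 3 applies to every mode. Together with (2), it gives

$$\Big\langle\sum_{t\le T}I_t\Big\rangle\le6,\qquad\langle\text{number of runs}\rangle\le7,\qquad\Big\langle\sum_{\rm runs}Z^2\Big\rangle\le4. \tag{6}$$

Let $\mathcal H$ be the set of powers of two in $[n^{-2},n]$. A *cell* is an interval $[jh,(j+1)h)\subseteq[0,n^2)$, where $j$ is an integer and $h\in\mathcal H$. Cells of length $h$ have the *capacity*

$$c_h=\begin{cases}7,&h=n^{-2},\\ n^{-1}\min\{(nh)^{-1/2},(nh)^{-3/2}\},&h>n^{-2}.\end{cases}$$

Put $x=nh\le n^2$. Apart from the finest scale, $c_hh=n^{-2}\min\{x^{1/2},x^{-1/2}\}$ and $c_hh^2\le n^{-3}x^{1/2}$. Summing these geometric series gives

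$$\sum_{h\in\mathcal H}c_h\,h(1+h)=O(n^{-2}). \tag{7}$$

**Lemma 4.** *There are a deterministic family $\mathcal N$ of $O(n)$ cells, and a random label $h_t\in\mathcal H$ for every epoch with $s_t<n^2$, with the following properties. Let $\Omega_h$ be the union of the cells of length $h$ in $\mathcal N$.*

*A) The family $\mathcal N$ is obtained from the cells of length $n$ by repeatedly adding both halves of a member. Its undivided members, called leaves, partition $[0,n^2)$.*

*B) The label $h_t$ depends only on the history up to epoch $t$ and on randomness independent of the trajectory. Labels are non-decreasing within a run, and $s_t\in\Omega_{h_t}$.*

*C) Call a labeled epoch a switch if it begins a run or if $h_t>h_{t-1}$. For each cell $B$ of length $h$, the switches with $h_t=h$ and $s_t\in B$ have rate at most $c_h$.*

*Proof:* See Appendix C. ∎

On the set $\mathcal Z=\{(h,s,w,a):h\in\mathcal H,\ s\in\Omega_h,\ w\ge0,\ a\in\mathcal M\}$, define the finite measure

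$$\nu(\cdot)=\Big\langle\sum_{t\le T:\ s_t<n^2}\mathbf 1\{(h_t,s_t,W_t,a_t)\in\cdot\}\Big\rangle .$$

Let $d$ be the least integer with $d!\ge64n^{10}$, so that $d=O(\log n)$. A *test system* consists of:

- for each $h\in\mathcal H$, a function $P_h$ on $\Omega_h$ that is a polynomial of degree at most $d$ on each cell of length $h$ in $\mathcal N$;
- a function $\Lambda$ on $[0,\infty)$ that is affine on each leaf and on $[n^2,\infty)$.

Let $G_h$ equal $P_h$ on $\Omega_h$ and $\Lambda$ on the rest of $[0,\infty)$. The *drift* of the test system is

$$\Gamma(h,s,w,a)=\mathbb E\big[I\Lambda(D)+(1-I)G_h(s+L)\big]-P_h(s).$$

**Lemma 5.** *There is a non-negative measure $\nu'$, supported on $O(n\log n)$ points of $\mathcal Z$, that gives the same integrals as $\nu$ to $R$, $\ell$, $p_a$ and the drift of every test system.*

*Proof:* The drift is linear in the coefficients of the test system. Thus the listed functions span a space of dimension at most $(d+3)|\mathcal N|+5=O(n\log n)$, and they are $\nu$-integrable. Richter's theorem [14], [15] states that the integrals of any $q$ integrable real functions against a finite non-negative measure are reproduced by a non-negative measure on at most $q+1$ points. Apply it to a basis of this space. ∎

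**The selected set $\mathcal S$ consists of the modes that occur in the support of $\nu'$.** It has been chosen without reference to its own value function. The next lemma shows that some test system approximates that function, whatever it turns out to be.

**Lemma 6.** *Let $\theta\ge1$ and $U$ be as in Lemma 2. Put $F_h(s)=\mathbb EU(s+h\xi)$, where $\xi$ is standard normal. There is a test system such that, for every $h\in\mathcal H$:*

*A) On $[0,\infty)$, we have $F_h\le U\le\Lambda$ and $0\le\Lambda(x)\le2\theta x$.*

*B) Let $e_h$ equal $F_h-P_h$ on $\Omega_h$ and zero elsewhere. Then $|e_h|\le\theta n^{-3}$, and $e_h$ is $\theta n^{-3}$-Lipschitz.*

*C) $\displaystyle\sum_{B\in\mathcal N:\ |B|=h}\ \sup_B(\Lambda-F_h)=O\big(\theta h(1+h)\big)$.*

*Proof:* See Appendix D. ∎

These lemmas lead to the main result.

**Theorem 1.** *There is an absolute constant $K$ with the following property. For every $k\ge2$, every finite menu $\mathcal M$ in the model of Section II has a subset $\mathcal S$ of at most $k$ modes with*

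$$J^*(\mathcal S)\le\Big(1+K\frac{\log^2k}{k^2}\Big)J^*(\mathcal M).$$

*Proof:* See Appendix E. ∎

Thus $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ modes suffice for a small relative error $\varepsilon$. Adding tunable parameters to a device may change which modes should be kept, but it does not change this bound on their number. The selected modes are members of the original menu. No mixture or sequence of modes is counted as a single mode.

The theorem extends to resource budgets. Suppose that mode $a$ consumes the mean amounts $C_{a,1},\dots,C_{a,r}\ge0$ of $r$ resources, such as energy and airtime. Let $\mathbf x(\pi)$ list the average AoI and the $r$ average consumption rates of $\pi$, each defined as an upper limit in the same way as $J$.

**Corollary 1.** *Let $\mathbf x(\pi)$ be finite and $\eta>0$. There are policies $\pi_0,\dots,\pi_r$, each using at most $k$ modes, and probabilities $\lambda_0,\dots,\lambda_r$ summing to one, such that in every coordinate*

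$$\sum_j\lambda_j\mathbf x(\pi_j)\le\rho_k\,\mathbf x(\pi)+\eta .$$

*Proof:* See Appendix F. ∎

## IV. Special Case Study: A Single Mode

The constant $K$ has not been optimized, so Theorem 1 is informative mainly for large $k$. For $k=1$ we obtain explicit constants. Here the device always preprocesses in the same way, or never does, and it controls only its waiting times.

Let $\theta_0\approx0.6983$ be the unique root in $(0,1)$ of

$$1-\theta_0=e^{-\theta_0-1/2}.$$

**Theorem 2.** *In the model of Section II:*

*A) For arbitrary modes, $\rho_1\le(1+\sqrt5)/2$.*

*B) For modes with deterministic durations, $\rho_1^{\rm det}\le1/\theta_0\approx1.432$.*

*Proof:* See Appendix G. ∎

Part B bounds what any answer to the question of [3] can be worth. With deterministic durations, choosing the mode according to the AoI saves at most about 30.2% of the cost of the best fixed mode with optimal waiting. This holds however many modes are available.

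## V. Worst-Case Examples

### A. Menus That Need Many Modes

The first example shows that the exponent in Theorem 1 is optimal. Its modes differ only in energy and reliability, as in power control.

**Theorem 3.** *For every $k\ge1$,*

$$\rho_k\ge\rho_k^{\rm det}\ge1+\frac1{32(36k)^2}.$$

*Proof:* Let $N=36k$. For $b=1,\dots,N$, mode $b$ has

$$D=1,\qquad p_b=\frac1{N+1-b},\qquad C_b=\frac{p_bb^2}4 .$$

Take $\theta=N/2+5/4$ and $V(s)=-\frac14\big((N+2-s)^+\big)^2$, and write $A=A^V_\theta$. For $0\le s\le N+1$, substitution gives

$$A(s,0,b)=\frac s2+\frac{p_b}4\big(b^2-2(N+1)s+s^2\big)=\frac{p_b}4(s-b)^2. \tag{8}$$

For $s\ge N+1$, the residual has derivative $1-V'(s)>0$ in $s$, so it is at least $A(N+1,0,b)\ge1/4$. The integrand in (3) is at least $x/2-1/4$, which is at least $1/4$ for $x\ge1$. Note that $s_t\ge1$ for all $t\ge2$.

Consider the policy that never waits and, from the second step on, uses mode $b$ at AoI $b$. Its residuals vanish after the first step. By Lemma 1, $J^*(\mathcal M)\le\theta$.

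Now let $\pi$ use at most $k$ modes. We claim that $J(\pi)\ge\theta+1/(32N)$. We may assume that $J(\pi)<N$.

Call an attempt in mode $b$ *on target* if it starts at an AoI in $(b-\frac12,b+\frac12)$. Within a run, the starting AoIs are at least 1 apart. Hence a run contains at most $k$ on-target attempts.

Considering $b\le N/2$ and $b>N/2$ separately gives $p_b\le2/N+16C_b/N^2$. Attempts have rate at most 1, and energy has asymptotic rate below $N$. So runs have asymptotic rate at most $18/N$, and on-target attempts have asymptotic rate at most $18k/N=1/2$.

By (3), (8) and the bounds following (8), for $t\ge2$,

$$A(s_t,W_t,a_t)\ge\frac{L_t-\mathbf 1\{\text{attempt }t\text{ is on target}\}}{16N}.$$

Lemma 1 now proves the claim. Since $\theta\le N$, the ratio of the costs is at least $1+1/(32N^2)$. ∎

### B. The Preprocess-or-Transmit Device

The second example shows that two modes already produce the largest possible gain over one mode, among all menus with deterministic durations.

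**Theorem 4.** *We have $\rho_1^{\rm det}=1/\theta_0$. The supremum is approached by menus of the form (1) with zero transmission energy.*

*Proof:* In (1), take $p_s=1/2$, $T_u=m$, $T_p=T_u'=1$ and $C_u=0$. Measure time in units of $m2^m$ minislots. For a suitable $\omega C_p$, the two modes become

$$(D,p,C)=(2^{-m},\,2^{-m},\,0),\qquad\big(2^{1-m}/m,\ \tfrac12,\ \tfrac14\big).$$

Each mode alone costs at least 1. To see this, apply Lemma 1 with $\theta=1$. Use $V(s)=s$ for the first mode and $V(s)=\int_0^s(1-x)^+dx$ for the second. In both cases the integrand in (3) is non-negative. For the first mode, $A^V_1(s,0,a)=D^2/2$. For the second, $A^V_1(s,0,a)\ge C-p\sup V=0$.

Now let $\tau=\theta_0+\frac12$. Consider the policy that never waits, transmits directly while the AoI is below $\tau$, and preprocesses otherwise. As $m\to\infty$, the AoI after a delivery tends to zero. The time between deliveries converges, together with its first two moments, to $\min(X,\tau)$, where $X$ is exponential with mean 1. The mean energy per delivery tends to $e^{-\tau}/2$. These limits hold for both possible starting AoIs. Since $e^{-\tau}=1-\theta_0$, the average cost tends to

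$$\frac{1-(1+\tau)e^{-\tau}+e^{-\tau}/2}{1-e^{-\tau}}=\frac{1-(1+\theta_0)(1-\theta_0)}{\theta_0}=\theta_0 .$$

Theorem 2B gives the matching upper bound. ∎

## VI. Conclusion

For one device with independent attempts, instantaneous feedback and a linear AoI cost, we have shown that

$$\Omega(k^{-2})\le\rho_k-1\le O(k^{-2}\log^2k).$$

The number of modes worth supporting is therefore bounded in terms of the required accuracy alone. For one mode, the worst-case factor is $1/\theta_0\approx1.432$ with deterministic durations, and it lies between this value and the golden ratio in general. We have not determined whether the logarithm is necessary, nor the exact value of $\rho_1$ for random durations. Nonlinear age penalties, channels with memory, and devices that compete for a channel are not covered.

## Appendix

### A. Proof of Lemma 2

Let $\bar\mu=\max_{a\in\mathcal S}\mu_a$ and $b(s)=\bar\mu+(\theta-s)^+$. Let $\mathcal K$ be the set of concave non-decreasing functions $V$ on $\mathbb R$ with $V(0)=0$ and $V'\le b$. This set is convex, and it is compact under locally uniform convergence. For $V\in\mathcal K$, define

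$$Q(s,w,a)=A^V_\theta(s,w,a)+V(s),\qquad \mathcal TV(s)=\inf_{w\ge0,\ a\in\mathcal S}Q(s,w,a).$$

The right derivative of $Q$ in $w$ is at least $s+w-\theta$. Hence the infimum is attained with $w\le(\theta-s)^+$.

Each $Q(\cdot,w,a)$ is concave and non-decreasing, and so is $\mathcal TV$. Using a minimizer at $s$, we get

$$(\mathcal TV)'(s)\le w+p_a\mu_a+(1-p_a)\,b(s+w)\le b(s).$$

Thus $V\mapsto\mathcal TV-\mathcal TV(0)$ maps $\mathcal K$ into itself. The map is continuous by dominated convergence, because the minimizing waits are locally bounded and members of $\mathcal K$ have uniformly linear growth at $+\infty$. The Schauder–Tychonoff theorem gives $U\in\mathcal K$ and a constant $\kappa$ with

$$\min_{w,a}A^U_\theta(s,w,a)=\kappa\quad\text{for all }s\in\mathbb R .$$

A measurable choice of minimizers defines a stationary policy with waits at most $\theta$. If $\kappa<0$, Lemma 1 shows that this policy costs less than $\theta$, which is impossible. If $\kappa>0$, there is an $\eta>0$ such that, for all $s,w\ge0$ and $a\in\mathcal S$,

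$$A^U_\theta(s,w,a)\ge\kappa+\tfrac12\big((w-\theta)^+\big)^2\ge\eta\,\ell(w,a).$$

Then every policy costs at least $\theta+\eta$, which is also impossible. Hence $\kappa=0$, and the stationary policy is optimal.

It remains to bound the slope. Let $\phi(s)=U(s)+\frac12(s-\theta)^2$. At a minimizing action, the equation $A^U_\theta=0$ reads

$$\phi(s)=C_a+\mathbb E\Big[I\big(U(D)+\tfrac12(s+L-\theta)^2\big)+(1-I)\phi(s+L)\Big]\ge\mathbb E\big[(1-I)\phi(s+L)\big].$$

Fix $s$, and let $m=\inf_{x\ge s}\min\{\phi(x),0\}$, which is finite. The last inequality gives $m\ge(1-\min_ap_a)m$, so $m=0$. Therefore $U(s)\ge-\frac12(s-\theta)^2$ for every $s$.

For $s\le0$, put $z=\theta-s$. Since $U$ is concave and $U(s)\le0$,

$$U'(s)\le\frac{U(s)-U(s-z)}z\le\frac{(2z)^2}{2z}=2(\theta+s^-).$$

For $s>0$, we have $U'(s)\le U'(0)\le2\theta$. ∎

### B. Proof of Lemma 3

We drop the subscript $a$. Suppose that $\mu<1$, and set $V(s)=\mu s+\int_0^s(\beta-u)^+du$. Consider the policy that waits $w=(\beta-s)^+$.

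With $\theta=1$, the integrand in (3) vanishes on $[0,\beta]$. For $s\ge\beta$, we have $V(s)=\mu s+\beta^2/2$. Using $\mathbb E[D]=p\mu$, we find

$$A^V_1(s,0,a)=C+\mathbb E\Big[\tfrac12D^2+I\int_0^D(\beta-u)^+du\Big]-p\big(\mu\beta+\tfrac12\beta^2\big).$$

So the policy has this same residual at every step. If it were negative, Lemma 1 would give a cost below 1. Since $\mu\beta+\beta^2/2=(1-\mu^2)/2$, this proves (4).

The integral in (4) is at most $\beta D$. Hence

$$p\le2\big(C+\tfrac12\mathbb E[D^2]\big)+(\mu+2\beta)\mathbb E[D]\le2R+2\ell .$$

If $\mu\ge1$, then simply $p\le\mathbb E[D]\le\ell$. ∎

### C. Proof of Lemma 4

*Construction.* For each run and each cell $B$, toss an independent coin that shows heads with probability $\gamma_B$. The coins do not affect the policy. A run *visits* $B$ at epoch $t$ if $s_t\in B$.

A run is *offered* to $B$ if it visits $B$ and, up to and including its first visit, no other cell of length at least $|B|$ that it has visited shows heads. It is *captured* by $B$ if it is offered to $B$ and its coin for $B$ shows heads.

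Let $M_B$ be the rate of runs offered to $B$. Since the AoI is non-decreasing within a run, $M_B$ depends only on the probabilities of longer cells and of equally long cells to the left. We can therefore define, from long cells to short ones and from left to right,

$$\gamma_B=\min\{1,\ c_{|B|}/M_B\},$$

with $\gamma_B=1$ if $M_B=0$. Call $B$ *full* if $\gamma_B<1$. The construction has the following properties.

1. A cell of length $h$ captures runs at rate at most $c_h$, with equality if it is full.
2. A run is captured by at most one cell of each length.
3. If $B$ is not full, its coins always show heads. No run is then offered to a proper subcell of $B$, so no such subcell is full.
4. No cell of length $n^{-2}$ is full, by (6).

Let $\mathcal N$ consist of the cells of length $n$ and the halves of all full cells. Properties 3 and 4 give A).

*Size.* Let $N_h$ be the number of full cells of length $h>n^{-2}$, and put $x=nh$. If $x\le1$, properties 1 and 2 and (6) give

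$$N_h\le7/c_h=7n\sqrt x .$$

Let $x>1$ and $y>0$. At most $1+y/h$ cells have a left endpoint below $y$. The other cells capture only runs with $Z\ge y$, and these runs have rate at most $4/y^2$. Taking $y=x^{5/6}$ gives

$$N_h\le1+\frac{ny}x+\frac{4nx^{3/2}}{y^2}=1+5nx^{-1/6}.$$

Summing over the $O(\log n)$ dyadic scales gives $|\mathcal N|=n+2\sum_hN_h=O(n)$.

*Labels.* Let $h_t$ be the greatest length of a cell that shows heads and has been visited by the current run up to epoch $t$. Such a cell exists by property 4. The label depends only on the history and the coins, and it is non-decreasing within a run. Every longer cell containing $s_t$ shows tails and is therefore full. So the cell of length $h_t$ containing $s_t$ belongs to $\mathcal N$. This proves B).

Consider a switch with $h_t=h$, and let $B$ be the cell of length $h$ containing $s_t$. No cell of length at least $h$ visited earlier in this run shows heads. Hence $B$ shows heads and is being visited for the first time. No longer cell containing $s_t$ shows heads. Thus $B$ captures the run at this epoch, and property 1 gives C). ∎

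### D. Proof of Lemma 6

*Part A.* On a leaf with left endpoint $b$, let $\Lambda(x)=U(b)+U'(b)(x-b)$. On $[n^2,\infty)$, let $\Lambda(x)=2\theta x$. The claims follow from Jensen's inequality, concavity, and the bounds $0\le U'\le2\theta$ on $[0,\infty)$.

*Part B.* Let $\mathrm{He}_d$ be the monic Hermite polynomial of degree $d$, so that $\mathbb E[\mathrm{He}_d(\xi)^2]=d!$. Differentiating the Gaussian kernel gives

$$F_h^{(d+1)}(x)=h^{-d}\,\mathbb E\big[U'(x+h\xi)\,\mathrm{He}_d(\xi)\big].$$

For $x\ge0$, Lemma 2 bounds the $L^2$ norm of $U'(x+h\xi)$ by $2(\theta+h)\le4\theta n$. By the Cauchy–Schwarz inequality,

$$|F_h^{(d+1)}(x)|\le4\theta n\,h^{-d}\sqrt{d!}.$$

On a cell of length $h$, the Taylor polynomial of $F_h'$ of degree $d-1$ at the left endpoint therefore has error at most $4\theta n/\sqrt{d!}$. Add a constant to this polynomial so that its integral over the cell equals that of $F_h'$. This at most doubles the error. Let $P_h$ be its antiderivative that agrees with $F_h$ at the left endpoint.

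Then $F_h-P_h$ vanishes at both ends of each cell, so $e_h$ is continuous. Its Lipschitz constant is at most $8\theta n/\sqrt{d!}$, and its absolute value is at most $8\theta n^2/\sqrt{d!}$. Both are at most $\theta n^{-3}$ by the choice of $d$.

*Part C.* Let $B_j=[jh,(j+1)h)$. If $B_j\in\mathcal N$, it is a union of leaves. Hence

$$\sup_{B_j}(\Lambda-U)\le h\big(U'(jh)-U'((j+1)h)\big).$$

These bounds sum to at most $2\theta h$.

Next, let $m=\lceil|\xi|\rceil$. By symmetry and concavity, for $x\in B_j$,

$$\begin{aligned}U(x)-F_h(x)&=\tfrac12\mathbb E\big[2U(x)-U(x-h|\xi|)-U(x+h|\xi|)\big]\\&\le\tfrac h2\,\mathbb E\Big[m\big(U'((j-m)h)-U'((j+1+m)h)\big)\Big].\end{aligned}$$

For fixed $m$, the differences of slopes telescope when summed over $j\ge0$. Their sum is at most $(2m+1)U'(-mh)\le2(2m+1)(\theta+mh)$. Therefore

$$\sum_j\sup_{B_j}(U-F_h)\le h\,\mathbb E\big[m(2m+1)(\theta+mh)\big]=O\big(\theta h(1+h)\big).$$

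Adding the two bounds proves C). ∎

### E. Proof of Theorem 1

A step with $s_t\ge n^2$ has $R_t\ge n^2L_t$. Hence (5) and (6) give

$$1-2n^{-2}\le\int\ell\,d\nu\le1,\qquad\int R\,d\nu\le1+n^{-2},\qquad\int p_a\,d\nu\le6. \tag{9}$$

In particular, $\nu'$ is nonzero. The selected set $\mathcal S$ is thus nonempty, and it has $O(n\log n)$ elements. Let $\theta=J^*(\mathcal S)\ge1$. Take $U$ from Lemma 2 and the test system from Lemma 6, and put $\eta=\theta n^{-3}$.

*Step 1: Transfer of the Bellman inequality.* Let $(h,s,w,a)\in\mathcal Z$ with $a\in\mathcal S$. Average the inequality $A^U_\theta(s+h\xi,w,a)\ge0$ over $\xi$. Since $R$ is affine in $s$, this gives

$$\theta\ell\le R+\mathbb E\big[IU(D)+(1-I)F_h(s+L)\big]-F_h(s).$$

By Lemma 6A, $U\le\Lambda$ and $F_h\le G_h+e_h$ on $[0,\infty)$. The second inequality is an equality at $s\in\Omega_h$. By Lemma 6B,

$$\mathbb E[(1-I)e_h(s+L)]-e_h(s)\le\eta(\ell+p_a).$$

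It follows that

$$\theta\ell\le R+\Gamma+\eta(\ell+p_a)$$

at every point in the support of $\nu'$. Integrate against $\nu'$, and use Lemma 5 to replace $\nu'$ by $\nu$. With (9), we obtain

$$\theta(1-2n^{-2})\le1+n^{-2}+7\eta+\int\Gamma\,d\nu. \tag{10}$$

*Step 2: The drift telescopes.* For $t\le T$ with $s_t<n^2$, define

$$X_{t+1}=I_t\Lambda(s_{t+1})+(1-I_t)G_{h_t}(s_{t+1}).$$

Set all other $X_t$ to zero. By Lemma 6, we always have $X_t\le\Lambda(s_t)+\eta$. By Lemma 4B, conditioning on the label does not change the distribution of the next outcome. Therefore

$$\int\Gamma\,d\nu=\Big\langle\sum_{t\le T+1}X_t-\sum_{t\le T:\ s_t<n^2}P_{h_t}(s_t)\Big\rangle .$$

We group the terms by epoch. There are four cases.

1. *$t\le T$, $s_t<n^2$, and $t$ is not a switch.* The preceding step failed and had the same label, and $s_t\in\Omega_{h_t}$. Thus $X_t=P_{h_t}(s_t)$, and the contribution is zero.

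2. *$t\le T$ is a switch.* Let $h=h_t$, and let $B\in\mathcal N$ be the cell of length $h$ containing $s_t$. The contribution is at most $\sup_B(\Lambda-F_h)+2\eta$. Each run has at most $|\mathcal H|$ switches. By Lemma 4C, Lemma 6C, (6) and (7), the total rate of these contributions is at most
$$\sum_{h\in\mathcal H}c_h\,O\big(\theta h(1+h)\big)+14|\mathcal H|\eta=O(\theta n^{-2}).$$

3. *$s_t\ge n^2$.* Only the first such epoch of a run can have $X_t\ne0$. At that epoch, $X_t\le2\theta s_t\le2\theta Z^2/n^2$. By (6), the total rate is at most $8\theta n^{-2}$.

4. *$t=T+1$ and $s_t<n^2$.* This single term is at most $3\theta n^2$. By (5), its rate is at most $3\theta n^{-2}$.

Hence $\int\Gamma\,d\nu\le O(\theta n^{-2})$.

*Step 3: Conclusion.* Inequality (10) becomes $\theta\le1+O(\theta n^{-2})$. For $n$ above an absolute constant, this gives $\theta\le1+O(n^{-2})$.

For $k$ above an absolute constant, choose a power of two $n$ of order $k/\log k$, small enough that $|\mathcal S|\le k$. This proves the theorem for such $k$. The remaining values of $k$ follow, after enlarging $K$, from Theorem 2A, whose proof does not use Theorem 1. ∎

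### F. Proof of Corollary 1

Let $\mathcal Y$ be the set of finite vectors $\mathbf x(\pi')$ of policies that use at most $k$ modes. Take a vector $\boldsymbol\omega=(1,\omega_1,\dots,\omega_r)$ with positive entries, and set $C_a=\sum_i\omega_iC_{a,i}$. Let $\pi'$ be the stationary policy of Lemma 2 for the best set of at most $k$ modes. Then

$$J(\pi')\le\rho_kJ(\pi)\le\rho_k\,\boldsymbol\omega\cdot\mathbf x(\pi).$$

Under $\pi'$, each success restarts the AoI from one of finitely many distributions, namely that of $D$ given $I=1$ for the successful mode. The number of steps in a run has a geometric tail, and the waits are bounded. By the Markov renewal-reward theorem, the upper limits in $\mathbf x(\pi')$ are limits. Thus $J(\pi')=\boldsymbol\omega\cdot\mathbf x(\pi')$, and

$$\inf_{\mathbf y\in\mathcal Y}\boldsymbol\omega\cdot\mathbf y\le\rho_k\,\boldsymbol\omega\cdot\mathbf x(\pi).$$

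This extends to all $\boldsymbol\omega\ge0$ by scaling and by adding a small positive vector to $\boldsymbol\omega$. By the separating hyperplane theorem, $\rho_k\mathbf x(\pi)$ lies in the closure of $\operatorname{conv}\mathcal Y+\mathbb R_+^{r+1}$. So some finite mixture satisfies the required inequalities.

Among the mixtures of the same policies, minimize the average AoI subject to the $r$ resource inequalities. A basic optimal solution of this linear program has at most $r+1$ nonzero weights. ∎

### G. Proof of Theorem 2

Normalize $\min_aJ^*(\{a\})=1$, so that Lemma 3 applies to every mode. In each part we give $\theta$ and a bounded Lipschitz $V$ with $V(0)=0$ such that, for all $s\ge0$ and all modes,

$$g(s)\triangleq s-\theta+V'(s)\ge0,\qquad A\triangleq A^V_\theta(s,0,a)\ge0 .$$

Then (3) and Lemma 1 give $J^*(\mathcal M)\ge\theta$. We drop the subscript $a$ and write $\beta=1-\mu$.

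*Part A.* Let $\theta=(\sqrt5-1)/2$, so that $\theta^2=1-\theta$. Put $x=\min\{\theta s,1\}$ and $V(s)=x-x^2/2$. Then $g(s)=\max\{\theta s,\,s-\theta\}$, and

$$A=C+\mathbb E\Big[(1-I)\int_0^Dg(s+u)\,du+I\int_0^D\big(s+g(u)\big)du\Big]-pV(s).$$

The function $g$ is non-negative, non-decreasing and 1-Lipschitz. Hence $s+g(u)\ge\max\{s,\,g(s+u)\}$. If $\mu\ge1$, then $A/p\ge\mu g(s)-V(s)\ge0$.

Let $\mu<1$. Suppose that $\alpha\in[0,1]$ and $q\in\mathbb R$ satisfy

$$g(s+u)\ge q+\alpha u\ \text{ for all }u\ge0,\qquad s\ge q+\alpha\beta .$$

Then the first integrand is at least $q+\alpha u$, and the second is at least $q+\alpha\big(u+(\beta-u)^+\big)$. By (4),

$$A/p\ge\mu q+\tfrac\alpha2(1-\mu^2)-x+\tfrac12x^2 .$$

We choose an admissible pair in each of three cases.

- If $\beta\ge\theta$, take $\alpha=1$ and $q=s-\beta$. Since $s\ge x$,
$$A/p\ge\mu s+\tfrac12\beta^2-x+\tfrac12x^2\ge\tfrac12(x-\beta)^2 .$$

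- If $\beta<\theta$ and $\theta s\le s-\theta\beta$, take $\alpha=\theta$ and $q=\theta s\ge x$. Since $\theta(1-\mu^2)\ge\theta\beta\ge\beta^2$, we again get $A/p\ge\frac12(x-\beta)^2$.

- If $\beta<\theta$ and $\theta s>s-\theta\beta$, take $\alpha=\theta$ and $q=s-\theta\beta$. The inequality $\beta\le\theta$ is equivalent to $\mu/\theta\ge1-\theta\beta$. Since $s\ge x/\theta$,
$$A/p\ge\mu s+\tfrac12\theta\beta^2-x+\tfrac12x^2\ge\tfrac12(x-\theta\beta)^2 .$$

Thus $A\ge0$, and $\rho_1\le1/\theta=(1+\sqrt5)/2$.

*Part B.* Let $\theta=\theta_0$ and $\tau=\theta+\frac12$. Define

$$V(s)=\begin{cases}s-(1-\theta)(e^s-1),&0\le s\le\tau,\\ 1/2,&s>\tau.\end{cases}$$

Since $(1-\theta)e^\tau=1$, this function is continuously differentiable, concave and non-decreasing. It satisfies $g=V$ on $[0,\tau]$ and $g\ge V$ beyond $\tau$. Also $V(2/3)\ge1/3$, because $1-\theta<1/3$ and $e^{2/3}<2$. By concavity,

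$$V(u)\ge u/2\quad\text{for }0\le u\le2/3. \tag{11}$$

The duration $D$ is now a constant, and $D=p\mu\le\mu$. Let $\bar V(s)=D^{-1}\int_0^DV(s+u)\,du$. Then

$$\frac Ap=\frac1p\int_s^{s+D}g(u)\,du+\frac Cp+V(D)-V(s+D)\ge\mu\bar V(s)+\frac Cp+V(D)-V(s+D).$$

Concavity gives $V(s+D)-V(s+u)\le V(D)-V(u)$ for $0\le u\le D$. Averaging over $u$ gives

$$\bar V(s)+V(D)-V(s+D)\ge\bar V(0)\ge0 .$$

This proves $A\ge0$ when $\mu\ge1$. When $\mu<1$, it gives, together with $V\le1/2$,

$$A/p\ge\mu\bar V(0)+\beta\big(V(D)-\tfrac12\big)+C/p .$$

If $D>2/3$, then $\mu>2/3$. By (11) and monotonicity, $\bar V(0)\ge1/6$ and $V(D)\ge1/3$. So $A/p\ge\frac19-\frac1{18}>0$.

If $D\le2/3$, then (11) gives

$$2A/p\ge\tfrac12\mu D-\beta(1-D)+2C/p. \tag{12}$$

There are two cases.

- If $D\le\beta$, inequality (4) reads $2C/p\ge(1-D)^2-\mu(\mu-D)$. The right side of (12) is then at least $\frac12\mu D+(\mu-D)(\beta-D)\ge0$.

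- If $D>\beta$, inequality (4) reads $C/p\ge\mu\beta-\frac12\mu D$. Since $2C/p\ge C/p$, the right side of (12) is at least $\beta(D-\beta)\ge0$.

Thus $A\ge0$ in every case, and $\rho_1^{\rm det}\le1/\theta_0$. ∎
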